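# A SQUARE ROOT LAW FOR DYNAMIC PROGRAMMING WITH NORMALLY PERTURBED REWARDS AND BOUNDED SPAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Add independent normal errors of standard deviation $\sigma$ to the state rewards of any discounted Markovian decision problem with $N$ states. Outside an event whose probability tends to $0$ as $N\to\infty$, if the optimal return has span at most $B$, then an anchored form of MacQueen's method halves the distance between its bounds every $O(1+N^{1/2+o(1)}B/\sigma)$ iterations. The estimate does not depend on the discount factor and needs no mixing assumption. The exponent $1/2$ cannot be lowered for methods that average dynamic programming iterates.

## 1. Introduction.

A process moves on a set $S$ of $N\ge3$ states. In state $x$ a decision maker chooses an action $a$ from a finite set $A$ and receives $g(x,a)+\xi(x)$. The next state is $y$ with probability $p(y;x,a)$, and rewards are discounted by a factor $0\le\alpha<1$. The data $g,p,\alpha$ are arbitrary. The $\xi(x)$ are independent normal variables with mean $0$ and variance $\sigma^2>0$, drawn once and known to the decision maker. Put

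$$(Hv)(x)=\max_a\Big[g(x,a)+\xi(x)+\alpha\sum_y v(y)p(y;x,a)\Big],\qquad T^*v=v-Hv .$$

The optimal return $u^*$ is the solution of $T^*u=0$. A stationary policy $r$ attaining the maximum is called greedy for $v$. MacQueen [13, Theorem 2] showed that, for any $v$, its return $u_r$ satisfies

$$v-\frac{\max T^*v}{1-\alpha}\ \le\ u_r\ \le\ u^*\ \le\ v-\frac{\min T^*v}{1-\alpha}. \tag{1}$$

The distance between these bounds is proportional to $\mathrm{sp}(T^*v)$, where $\mathrm{sp}(f)=\max f-\min f$ is the span of $f$.

MacQueen found that the bounds closed quickly on Howard's automobile problem [9]. He suggested that for large $N$ his method might be preferable to policy iteration, which solves $N$ linear equations at each step. In the worst case, however, each halving of the distance takes on the order of $(1-\alpha)^{-1}$ iterations, even with two states and $\mathrm{sp}(u^*)\le1$.

This paper determines the power of $N$ that replaces $(1-\alpha)^{-1}$ when the rewards are perturbed. Let

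$$\delta(N,R)=\min\Big\{\frac12+\frac4{\sqrt R},\ \ \frac{C\sqrt{\log N\,\log\log N}}{\log R}\Big\},\qquad 1<R\le N,$$

where $C$ is an absolute constant. Outside an event of probability at most $\delta(N,R)$, if $\mathrm{sp}(u^*)\le B$, then the algorithm of Section 3 halves the distance between the bounds every

$$O\big(1+R\sqrt N\,B/\sigma\big)$$

iterations. Each iteration is one evaluation of $H$. The choice $\log R=(\log N)^{2/3}$ gives $R=N^{o(1)}$ and $\delta(N,R)\to0$. This convergence is slow. For constant $R$ the failure probability is only shown to be at most about $1/2$, and we leave open whether a large constant makes it arbitrarily small.

The condition on the span does not ask any policy to mix rapidly. If each state can be reached from each other state in expected time at most $D$ by some policy, then $\mathrm{sp}(u^*)$ is at most $D$ times the range of the rewards. (Travel to the best state, and then act optimally.) When $|A|$ and $B/\sigma$ are $N^{o(1)}$, reducing the distance between the bounds by any fixed power of $N$ therefore takes $N^{5/2+o(1)}$ operations, outside the exceptional event. This is asymptotically less than a single value determination by Gaussian elimination.

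Earlier geometric rates for the span rest on ergodic properties of the policies; see Morton and Wecker [14] and Federgruen, Schweitzer and Tijms [7]. For average rewards, Zurek and Chen [19] derive such rates from an error bound like Theorem 2 (i) below, and estimate its constant through mixing times or gaps between gains. The random perturbation of worst cases is the smoothed analysis of Spielman and Teng [18]. Loff and Skomra [11, 12] and Asadi, Chatterjee and Luo [1] prove polynomial smoothed bounds for games with deterministic transitions, and [12] treats value iteration. Christ and Yannakakis [4] show that Howard's method can remain superpolynomial after perturbation, for total and average rewards. Interior point methods need only about $\sqrt N$ steps without any perturbation [10], but every step solves a linear system. None of these works gives a sublinear number of dynamic programming iterations per halving for general transition probabilities.

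The algorithm is analysed in Theorem 2 of Section 3. Slow convergence turns out to require two nearly optimal ways of operating on disjoint sets of states. Theorem 1 of Section 2, which is the main step, shows that this is unlikely. It is an isolation lemma in the sense of [15, 2], but gives a gap of about $\sigma/\sqrt N$ for disjoint solutions, where the usual argument loses a factor $N$. Section 4 shows that the exponent $1/2$ is the right one, and that the error bound fails for two-person games.

## 2. Notation and preliminaries.

Consider any family of *plans* $i$. Each has a probability vector $\mu_i$ on $S$ and a constant $c_i$, the constants being bounded above. Its value at $\omega\in\mathbb R^S$ is $\ell_i(\omega)=c_i+\sum_x\mu_i(x)\omega(x)$. Two plans are *disjoint* if their vectors have disjoint supports, and we suppose that some two are. Put

$$F=\sup_i\ell_i,\qquad F_2=\sup_{i,i'\ \mathrm{disjoint}}\tfrac12(\ell_i+\ell_{i'}),\qquad G=F-F_2\ge0 .$$

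Both $F$ and $F_2$ are convex and nondecreasing. They have Euclidean Lipschitz constant at most $1$, and they increase by $c$ when $c$ is added to every coordinate. An omitted argument is $\xi$.

**Theorem 1.** *For every family of plans and $1<R\le N$,*
$$\Pr\big(G\le\sigma/(R\sqrt N)\big)\le\delta(N,R).$$

Two lemmas are needed. The first is a variant of the inequality of van den Berg and Kesten [3], and is proved by their method of splitting coordinates.

**Lemma 1.** *If the coordinates of $\xi$ are independent, with any distributions, then for $-\infty\le a<b\le\infty$ and $\varepsilon\ge0$,*
$$\Pr(a<F\le b,\ G\le\varepsilon)\le\Pr(a-2\varepsilon<F\le b)\,\Pr(F>a-2\varepsilon).$$

*Proof.* Let $\xi'$ be an independent copy of $\xi$. For $J\subset S$ let $\xi^J$ equal $\xi'$ on $J$ and $\xi$ elsewhere. Let $E_J$ be the event that $F(\xi)\le b$ and that some disjoint plans $i,i'$ satisfy
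$$\ell_i(\xi)>a-2\varepsilon,\qquad \ell_{i'}(\xi^J)>a-2\varepsilon .$$
Since no value exceeds $F$, the event on the left of the lemma is contained in $E_\emptyset$. The probability of $E_S$ is at most the right side. So it suffices to show that $\Pr(E_J)\le\Pr(E_{J\cup\{x\}})$ for $x\notin J$.

Fix all variables except $\xi(x)$ and $\xi'(x)$, and let $\nu$ be their common law. The condition $F(\xi)\le b$ says that $\xi(x)$ lies in a lower half-line $D_0$. (Half-lines may be empty or all of $\mathbb R$.) The pairs with $\mu_{i'}(x)=0$ all fail exactly when $\xi(x)$ lies in a lower half-line $D_1$. The other pairs have $\mu_i(x)=0$, so they all fail exactly when coordinate $x$ of the argument of $\ell_{i'}$ lies in a lower half-line $D_2$. The conditional probabilities of $E_J$ and $E_{J\cup\{x\}}$ are thus
$$\nu(D_0)-\nu(D_0\cap D_1\cap D_2)\qquad\text{and}\qquad\nu(D_0)-\nu(D_0\cap D_1)\,\nu(D_2).$$
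Lower half-lines are nested, so the first is at most the second. ∎

We use three standard facts. A convolution of log-concave functions is log-concave (Prékopa [16]). A real Lipschitz function on a subset of $\mathbb R^S$ extends to $\mathbb R^S$ with the same constant. Finally, a function with Lipschitz constant $c$ of a normal vector with covariance $\tau^2I$ has variance at most $c^2\tau^2$.

**Lemma 2.** *Let $f$ be $F$ or $F_2$, let $Z$ be a standard normal vector, and let $\tau>0$ and $K>2$. Put $V(\omega,\theta)=\Pr(f(\omega+\tau Z)\le\theta)$, and define $q(\omega)$ by $V(\omega,q(\omega))=1/K$.*

*(a) The variable $f(\omega+\tau Z)$ has a positive density, bounded by $\sqrt N/(2\tau)$.*

*(b) For $h>0$, this density is at most $(\log K)/h$ on $[q(\omega)+h,\infty)$.*

*(c) For $w>0$, some function on $\mathbb R^S$ with Lipschitz constant $2Kw/\tau$ agrees with $q$ wherever $V(\omega,q(\omega)+w)\ge2/K$.*

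*Proof.* (a) Let $\bar Z$ be the mean of the coordinates of $Z$. Then $f(\omega+\tau Z)=f(\omega+\tau(Z-\bar Z\mathbf 1))+\tau\bar Z$. The last term is independent of the first, and is normal with variance $\tau^2/N$.

(b) The function $V$ is the convolution of a normal density with the indicator of the convex set $\{f\le0\}$, evaluated at $\omega-\theta\mathbf 1$. It is therefore smooth and log-concave in $(\omega,\theta)$. For $\theta\ge q+h$,
$$\partial_\theta V\le\partial_\theta\log V\le\frac{\log V(\omega,\theta)+\log K}{\theta-q}\le\frac{\log K}{h}.$$

(c) The function $q$ is smooth by the implicit function theorem. It is convex because its epigraph is $\{V\ge1/K\}$. Let $Y$ be the set described in (c). For $\omega\in Y$, concavity gives $\partial_\theta\log V\ge(\log2)/w$ at $\theta=q(\omega)$, and so $\partial_\theta V\ge1/(2Kw)$ there. Also
$$|\nabla_\omega V|=\tau^{-1}\big|\mathrm E[Z;\ f(\omega+\tau Z)\le\theta]\big|\le\tau^{-1}.$$
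Hence $|\nabla q|\le2Kw/\tau$ on $Y$. The inequality $q(\omega)-q(\omega')\le\nabla q(\omega)\cdot(\omega-\omega')$ shows that $q$ has this Lipschitz constant on $Y$. Now extend it from $Y$. ∎

*Proof of Theorem 1.* Write $\varepsilon=\sigma/(R\sqrt N)$ and $\pi=\Pr(G\le\varepsilon)$.

(i) $\pi\le\frac12+4R^{-1/2}$. We may suppose $R\ge4$. Divide the line into $k=\lceil\sqrt R\,\rceil$ intervals of equal probability for $F$. By Lemma 2 (a), an interval of length $2\varepsilon$ has probability at most $1/R$. Lemma 1 gives
$$\pi\le\sum_{j=1}^k\Big(\frac1k+\frac1R\Big)\Big(\frac jk+\frac1R\Big)=\Big(1+\frac kR\Big)\Big(\frac12+\frac1{2k}+\frac1R\Big)\le\frac12+\frac4{\sqrt R}.$$

(ii) $\pi\le C\sqrt{\log N\log\log N}/\log R$. We reveal the noise in stages, as in stochastic localization [6]. As this is done, the uncertainty in $F$ passes through many scales. If $G\le\varepsilon$, then $F_2$ is already confined near $F$ at each of these scales. But whenever it is so confined, Lemma 1 gives $G$ a definite chance of being about as large as that scale, and $G$ can belong to only one scale.

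By enlarging $C$ we may suppose that $N$ exceeds any given absolute constant. Put
$$K=(\log N)^3,\qquad n=\Big\lceil\frac{2\log N}{\log K}\Big\rceil,\qquad m=\Big\lfloor\frac{\log R}{9\log K}\Big\rfloor .$$
Then $m,n\le\log N$. If $m=0$ the assertion is trivial for $C\ge27$, so let $m\ge1$. The scales are
$$h_j=\sigma N^{-1/2}K^{-9j}\ge\varepsilon,\qquad w_j=K^{-5}h_j,\qquad j=1,\dots,m.$$

Let $\tau_t=\sigma K^{-t}$. Write $\xi$ as a sum of independent centered normal vectors with covariances
$$(\tau_0^2-\tau_1^2)I,\ \dots,\ (\tau_{n-1}^2-\tau_n^2)I,\ \tau_n^2I .$$
For $0\le t\le n$, let $\xi_t$ be the sum of the first $t$ of these, and let $\Pr_t$ denote probability given those $t$ vectors. Under $\Pr_t$ the vector $\xi$ is normal with mean $\xi_t$ and covariance $\tau_t^2I$, so both lemmas apply. Let $q_t$ and $q_t'$ be the $1/K$-quantiles of $F$ and $F_2$ under $\Pr_t$. Let $U_t$ be the distribution function of $F$ under $\Pr_t$, evaluated at $F$. Each $U_t$ is uniform on $(0,1)$.

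*Exceptional events.* We discard the following events, where $1\le t\le n$ and $1\le j\le m$.

(A) $F\le q_0+h_1$. By Lemma 2 (a) this has probability at most $2/K$.

(B) $F>q_n+h_m$. Under $\Pr_n$ the variance of $F$ is at most $\tau_n^2$. By Chebyshev's inequality, $q_n$ is at most $\tau_n\sqrt K$ below the conditional mean, and $F$ is at most $\tau_n\sqrt K$ above it except with probability $1/K$. Since
$$2\tau_n\sqrt K\le\sigma N^{-3/2}\le\varepsilon\le h_m,$$
the probability of (B) is at most $1/K$.

(C) $F>q_{t-1}+h_j$ and $F\le q_t+w_j$. Except with probability $2/K$ we have $U_t>2/K$. In that case (C) implies that $q_t<F\le q_t+w_j$, and that $\xi_t$ lies in the set of Lemma 2 (c), with $f=F$, $\tau=\tau_t$ and $w=w_j$. So $q_t$ agrees with a fixed function of $\xi_t$ whose standard deviation under $\Pr_{t-1}$ is at most
$$(2Kw_j/\tau_t)\,\tau_{t-1}=2K^2w_j .$$
Except with probability $K^{-2}$, that function is within $2K^3w_j$ of its conditional mean. Then $F$ lies in an interval of length $5K^3w_j$ determined at stage $t-1$, and also exceeds $q_{t-1}+h_j$. By Lemma 2 (b) this has probability at most $5K^{-2}\log K$. In all, (C) has probability at most $8/K$.

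(D) $G\le\varepsilon$, $F\le q_t+h_j$ and $F>q_t'+K^2h_j$. Except with probability $1/K$ we have $F>q_t$. In that case (D) implies
$$|F_2-q_t|\le h_j,\qquad F_2>q'_t+(K^2-1)h_j .$$
By Lemma 2 (b) for $F_2$, this has probability at most $2\log K/(K^2-1)$. So (D) has probability at most $2/K$.

The union of all these events has probability at most $13mn/K\le13/\log N$.

*Counting the scales.* Let $E_{jt}$ be the event that
$$F>q_s+h_j\ \text{ for all } s<t,\qquad w_j<F-q_t\le h_j,\qquad F\le q_t'+K^2h_j,\qquad U_t>n^{-1/2}.$$
For fixed $j$ these events are disjoint. We estimate $\sum_{j,t}\Pr(E_{jt})$ in two ways.

Suppose that $G\le\varepsilon$ and that no exceptional event occurs. Let $t_j$ be the first $t$ with $F\le q_t+h_j$. Since (A) and (B) fail, $1\le t_j\le n$. Since (C) and (D) fail, the first three conditions of $E_{jt_j}$ hold. The intervals $(w_j,h_j]$ are disjoint, so $t_1,\dots,t_m$ are distinct. Hence at least $m-\#\{1\le t\le n:U_t\le n^{-1/2}\}$ of the events $E_{jt}$ occur. Taking expectations,

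$$\sum_{j,t}\Pr(E_{jt})\ge m\Big(\pi-\frac{13}{\log N}\Big)-\sqrt n . \tag{2}$$

On the other hand, given stage $t$, the event $E_{jt}$ is empty or has the form $\{a<F\le b\}$, where $a\ge q_t+w_j$ and $\Pr_t(F\le a)\ge n^{-1/2}$. Put $\varepsilon_j=K^{-2}w_j$. By Lemma 2 (b),
$$\Pr\nolimits_t(a-2\varepsilon_j<F\le a)\le\frac{2\log K}{K^2-2}\le\frac1K .$$
Lemma 1 therefore gives
$$\Pr\nolimits_t(E_{jt},\,G\le\varepsilon_j)\le\Big(\Pr\nolimits_t(E_{jt})+\frac1K\Big)\Big(1-\frac1{\sqrt n}+\frac1K\Big)\le\Big(1-\frac1{\sqrt n}\Big)\Pr\nolimits_t(E_{jt})+\frac3K .$$
Moreover, $E_{jt}$ and $G>K^2h_j$ together imply $F_2<q_t'$, which has probability $1/K$. Thus
$$n^{-1/2}\Pr(E_{jt})\le\Pr\big(E_{jt},\ K^{-7}h_j<G\le K^2h_j\big)+4/K .$$
Since $h_{j+1}=K^{-9}h_j$, the events on the right are disjoint over all $j$ and $t$. Summing,

$$\sum_{j,t}\Pr(E_{jt})\le\sqrt n\,(1+4mn/K)\le2\sqrt n . \tag{3}$$

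By (2) and (3), $\pi\le3\sqrt n/m+13/\log N$. Finally $n\le\log N/\log\log N$ and $m\ge\log R/(54\log\log N)$, which proves (ii). ∎

Theorem 1 also applies outside decision problems, as the following shows.

**Corollary 1.** *Let $M$ be any symmetric $N\times N$ matrix with nonnegative entries off the diagonal. The two largest eigenvalues of $M+\mathrm{diag}(\xi)$ satisfy $\lambda_1-\lambda_2>\sigma/(R\sqrt N)$, except with probability at most $\delta(N,R)$.*

*Proof.* Take unit vectors $\psi$ as plans, with $\mu_\psi(x)=\psi(x)^2$ and $c_\psi=\psi^{\mathsf T}M\psi$. Then $F=\lambda_1$. If the entries off the diagonal are positive, a second eigenvector takes both signs, and its positive and negative parts each have Rayleigh quotient at least $\lambda_2$. So $F_2\ge\lambda_2$, and by continuity this holds in general. Hence $G\le\lambda_1-\lambda_2$. ∎

## 3. The algorithm.

The computation proceeds in rounds. A round starts from a function $v_0$ and forms

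$$v_k=\frac2{k+2}\,v_0+\frac k{k+2}\,Hv_{k-1},\qquad k=1,2,\dots,$$

until $\mathrm{sp}(T^*v_k)\le\frac12\,\mathrm{sp}(T^*v_0)$. The last $v_k$ starts the next round. The first round starts from $0$, and the computation stops if the bounds (1) coincide. Those bounds are valid at every iteration, whatever $\xi$ may be. No knowledge of $B$ or $\sigma$ is needed.

The anchoring at $v_0$ is due to Halpern [8], the weights and the estimate (6) below to Sabach and Shtern [17], and the restarts to [5, 19]. The new part is the size of $\kappa$.

For a stationary policy $r$, write $(P_rf)(x)=\sum_yf(y)p(y;x,r(x))$.

**Theorem 2.** *Let $B>0$, $1<R\le N$, and*
$$\kappa=1+24R\sqrt N\,B/\sigma .$$
*Outside an event of probability at most $\delta(N,R)$, the condition $\mathrm{sp}(u^*)\le B$ implies the following.*

*(i) Every $v$ with $\mathrm{sp}(v-u^*)\le B$ satisfies $\mathrm{sp}(v-u^*)\le\kappa\,\mathrm{sp}(T^*v)$.*

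*(ii) Every round takes at most $16\kappa$ iterations. The function $v$ reached after $j$ rounds satisfies $\mathrm{sp}(T^*v)\le2^{1-j}B$ and $\mathrm{sp}(v-u^*)\le2^{1-j}\kappa B$.*

*(iii) Every optimal stationary policy $r$ satisfies $\mathrm{sp}(f)\le\kappa\,\mathrm{sp}(f-\alpha P_rf)$ for all $f$.*

For $\alpha$ near $1$, part (iii) is a mixing property of the optimal chain, of the kind that earlier analyses assume.

*Proof.* Take as plans all probability vectors $z$ on $S\times A$, with
$$\mu_z(x)=\sum_az(x,a),\qquad d_z(y)=\mu_z(y)-\alpha\sum_{x,a}z(x,a)p(y;x,a),$$
$$c_z=\sum_{x,a}z(x,a)g(x,a)-B\|d_z\|_1 .$$
This family does not depend on $\xi$. By Theorem 1 it is enough to prove (i)–(iii) when $G>\sigma/(R\sqrt N)$ and $\mathrm{sp}(u^*)\le B$. In particular, $G>24B/\kappa$.

Define
$$\Delta(x,a)=u^*(x)-g(x,a)-\xi(x)-\alpha\sum_yu^*(y)p(y;x,a)\ge0,$$
and $\Delta_r(x)=\Delta(x,r(x))$. Then $\sum z\,(g+\xi)=\sum d_zu^*-\sum z\Delta$. Put $\lambda=(1-\alpha)\min u^*$. Since $\sum d_z=1-\alpha$, we have $|\sum d_zu^*-\lambda|\le B\|d_z\|_1$. Hence

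$$\lambda-\sum z\Delta-2B\|d_z\|_1\ \le\ \ell_z(\xi)\ \le\ \lambda . \tag{4}$$

(i) Suppose that $\rho=\mathrm{sp}(v-u^*)\le B$ but $\mathrm{sp}(T^*v)<\rho/\kappa$. Adding a constant to $v$, we may let $e=v-u^*$ have minimum $0$ and maximum $\rho$. Now
$$T^*v=e-(Hv-Hu^*),\qquad 0\le Hv-Hu^*\le\alpha\rho .$$
So $T^*v\le0$ where $e=0$, and $T^*v\ge(1-\alpha)\rho$ where $e=\rho$. It follows that $|T^*v|\le\rho/\kappa$ and $1-\alpha\le1/\kappa$.

Every stationary policy $r$ satisfies $\alpha P_re-\Delta_r\le e-T^*v$, with equality if $r$ is greedy for $v$. For an optimal policy, $\Delta_r=0$, and we obtain $P_re\le e+2\rho/\kappa$. For a greedy policy we obtain $P_r(\rho-e)+\Delta_r\le(\rho-e)+\rho/\kappa$. Thus each of the functions $f=e$ and $f=\rho-e$ has minimum $0$, and has a policy $r$ with

$$P_rf+\Delta_r\le f+2\rho/\kappa . \tag{5}$$

Run the chain $X_0,X_1,\dots$ of this policy from a zero of $f$. Stop it when first $f(X_t)\ge\rho/2$, or at time $\lceil\kappa\rceil$ if that is earlier. Call the stopping time $\theta$. Summing (5) along the chain gives
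$$\mathrm Ef(X_\theta)+\mathrm E\sum_{t<\theta}\Delta_r(X_t)\le\frac{2\rho}\kappa\,\mathrm E\theta ,$$
where the expectations refer to the chain alone. So $f(X_\theta)\ge\rho/2$ with probability at most $4\mathrm E\theta/\kappa$. Otherwise $\theta\ge\kappa$. Hence $\mathrm E\theta\ge\kappa-4\mathrm E\theta$, that is, $\mathrm E\theta\ge\kappa/5$.

Let $z(x,a)$ be the expected number of uses of $(x,a)$ before time $\theta$, divided by $\mathrm E\theta$. Then $\sum z\Delta\le2B/\kappa$. The vector $\mu_z-\mu_zP_r$ is the difference of the laws of $X_0$ and $X_\theta$, divided by $\mathrm E\theta$. Therefore
$$\|d_z\|_1\le\frac2{\mathrm E\theta}+(1-\alpha)\le\frac{11}\kappa ,$$
and (4) gives $\ell_z(\xi)\ge\lambda-24B/\kappa$.

The two plans so obtained are supported in $\{e<\rho/2\}$ and $\{e>\rho/2\}$, and so are disjoint. Since $F\le\lambda$ by (4), we have $G\le24B/\kappa$, a contradiction.

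(ii) Consider one round, and let $\rho=\mathrm{sp}(v_0-u^*)$. The map $H$ does not increase the span of a difference. By induction $\mathrm{sp}(v_k-u^*)\le\rho$, and hence $\mathrm{sp}(Hv_k-v_0)\le2\rho$. In particular $\rho\le B$ in every round. For $k\ge1$,
$$v_{k+1}-v_k=\frac{k+1}{k+3}(Hv_k-Hv_{k-1})+\frac2{(k+2)(k+3)}(Hv_{k-1}-v_0).$$
Starting from $\mathrm{sp}(v_1-v_0)\le2\rho/3$, induction gives $\mathrm{sp}(v_{k+1}-v_k)\le4\rho/(k+3)$. Also $Hv_k-v_k=(v_{k+1}-v_k)+\frac2{k+3}(Hv_k-v_0)$, so

$$\mathrm{sp}(T^*v_k)\le\frac{8\rho}{k+3}. \tag{6}$$

By (i), $\rho\le\kappa\,\mathrm{sp}(T^*v_0)$, and the round ends by $k=\lfloor16\kappa\rfloor$. The remaining assertions follow from (i) and $\mathrm{sp}(T^*0)\le2\,\mathrm{sp}(u^*)\le2B$.

(iii) Suppose the inequality fails for some $f$, scaled to have span $B$. Allow only the action $r(x)$ in state $x$. The optimal return is still $u^*$, and in this restricted problem $T^*(u^*+f)=f-\alpha P_rf$. The argument for (i), with $v=u^*+f$, gives two disjoint plans of value at least $\lambda-24B/\kappa$. They are also plans of the original problem, and we have the same contradiction. ∎

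If every action has its own error, the algorithm finds an exactly optimal policy.

**Corollary 2.** *Let the rewards be $g(x,a)+\xi(x,a)$, with all the $\xi(x,a)$ independent centered normal variables of variance $\sigma^2$. Put $\kappa=1+24R\sqrt{N|A|}\,B/\sigma$, and let $0<\eta<1$. Outside an event of probability at most $\delta(N,R)+\eta$, the condition $\mathrm{sp}(u^*)\le B$ implies (i)–(iii), and also that every greedy policy after $j$ rounds is optimal, provided that*
$$j\ge\log_2\frac{2\kappa BN|A|}{\eta\sigma}.$$

*Proof.* The means $|A|^{-1}\sum_a\xi(x,a)$ are independent, have variance $\sigma^2/|A|$, and are independent of the deviations from them. Absorb the deviations into $g$ and apply Theorem 2.

If $\Delta(x,a)>0$, then $u^*$ is the optimal return of the problem with $(x,a)$ deleted. In that case $\Delta(x,a)=c-\xi(x,a)$, where $c$ depends only on the other errors. So, except with probability $\eta$, every positive $\Delta(x,a)$ exceeds $\eta\sigma/(N|A|)$. A policy greedy for $v$ has $\Delta_r\le\mathrm{sp}(v-u^*)$. By (ii) it must have $\Delta_r=0$. ∎

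## 4. Two examples.

*The order $\sqrt N B/\sigma$ is necessary.* Let $N$ be even, and let
$$B\ge8\sigma\sqrt{\log N},\qquad \kappa_0=\frac{\sqrt NB}{8\sigma},\qquad \alpha\ge1-\frac1{\kappa_0}.$$
Divide $S$ into two equal blocks, and take one action and $g=0$. At each step the process changes block with probability $\beta$, and then moves to a uniformly chosen state of its block. Choose $\beta\in[0,\frac12]$ so that $\alpha(1-2\beta)=1-1/\kappa_0$.

Write $b(f)$ for the difference between the two block means of $f$. Then
$$b(Hv)=b(\xi)+(1-1/\kappa_0)\,b(v).$$
So $b(u^*)=\kappa_0b(\xi)$, which is normal with standard deviation $B/4$. Also $\mathrm{sp}(u^*)\le\mathrm{sp}(\xi)+|b(u^*)|$, and $\mathrm{sp}(\xi)\le B/2$ except with probability $1/N$. Thus, with probability at least $0.87-1/N$, we have both $\mathrm{sp}(u^*)\le B$ and $|b(u^*)|\ge B/40$.

Taking $v-u^*$ to be $B$ times the indicator of a block shows that Theorem 2 (i) fails for every constant smaller than $\kappa_0$.

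Next consider any method that starts from $0$ and forms each iterate as a constant plus a convex combination of earlier iterates and their images under $H$. This includes MacQueen's method, its damped forms, and the algorithm of Section 3. An application of $H$ multiplies $b(u^*-v)$ by $1-1/\kappa_0$. On the event just described, the iterate after $k$ steps therefore satisfies
$$\mathrm{sp}(v-u^*)\ge|b(u^*-v)|\ge(1-1/\kappa_0)^kB/40 .$$
Within this class of methods, the rate in Theorem 2 (ii) is thus best possible up to a factor $O(R)$. Taking $\beta=1$ instead shows why some averaging is needed: the unmodified iteration then multiplies $b(u^*-v)$ by $-\alpha$.

*The error bound fails for games.* Let $\bar v$ denote the mean of $v$, let $\alpha\ge1-1/N$, and put
$$(Hv)(x)=\xi(x)+\alpha\,\mathrm{median}\{\bar v-\sigma,\ v(x),\ \bar v+\sigma\}.$$
This describes a game in which either player may pay to restart at a random state. Put $\lambda=(1-\alpha)\bar u^*$. Averaging the equation $u^*=Hu^*$ gives $|\lambda-\bar\xi|\le\sigma$. With probability tending to $1$, we have $\mathrm{sp}(u^*)\le B=8\sigma\sqrt{\log N}$ and $|\lambda|\le2\sigma$, and every point of $[-2\sigma,2\sigma]$ is within $O(\sigma\log N/N)$ of some $\xi(x)$.

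Choose $x$ with $\xi(x)$ this close to $\lambda$. Then $|u^*(x)-\bar u^*|\le(1+o(1))\sigma$. Let $v=u^*$ except that $v(x)=\bar u^*\pm\sigma/2$, with the sign chosen so that
$$\sigma/2\le|v(x)-u^*(x)|\le2\sigma .$$
At the other states $|T^*v|\le2\sigma/N$, while
$$(T^*v)(x)=\lambda-\xi(x)\pm(1-\alpha)\sigma/2 .$$
Thus $\mathrm{sp}(T^*v)=O(\sigma\log N/N)$, and the constant in Theorem 2 (i) would have to be of order at least $N/\log N$. This operator has the monotonicity and the behavior under constant shifts on which the bounds (1) rest. The square root law therefore needs more than those two properties, and the convexity that comes from a single decision maker supplies it.
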